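# When Is Easiest-First Optimal? A Smoothness Threshold for the Gain from Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed regression, a learner sees a pool of $n$ unlabeled examples and chooses the order in which to predict their labels. Kontonis, Ma and Tzamos showed that predicting the easiest examples first is nearly optimal for linear targets on uniformly random spherical data, and gave evidence that arbitrary pools are intractable. We study arbitrary pools in kernel regression with noiseless labels and squared loss, and show that tractability is decided by the smoothness of the target.

Under a Matérn prior of smoothness $\nu<1$, easiest-first is within a constant factor of the best adaptive learner in every fixed dimension, and within $O(\log^\nu n)$ in all dimensions. For $\nu>1$, the best polynomial-time approximation ratio in any fixed dimension $d\ge2$ is $n^{\Theta(1-1/\nu)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Polynomial hardness in the plane also holds for the Gaussian kernel, and the same threshold governs the minimax regret of Hölder classes. Finally, easiest-first is a $2$-approximation for every nondegenerate unit-variance Gaussian prior with nonnegative partial correlations, and for the Gaussian free field on every connected graph.

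## 1 Introduction

An online learner pays for every prediction it makes while it is still learning. If the examples are available in advance, it can reduce this cost by arranging them so that each one prepares it for the next. This is the self-directed model of Goldman and Sloan [GS94], and it is a natural setting in which to test the easy-to-hard principle of curriculum learning [BLCW09].

**Definition 1.1 (Self-Directed Kernel Regression).** Let $K$ be a kernel with $K(x,x)=1$, and let $f$ be a centered Gaussian process with covariance $K$. The learner is given a pool $X$ of $n\ge2$ distinct points. In round $i$ it picks a new point $x^{(i)}\in X$, predicts $\hat y^{(i)}$, and observes $f(x^{(i)})$. Its regret is
$$\mathcal L(\mathcal A,X)=\mathbf E\sum_{i=1}^n\big(\hat y^{(i)}-f(x^{(i)})\big)^2 .$$
We write $\mathrm{opt}(X)$ for the least regret of any learner. The *gain from ordering* $\mathcal G(X)$ is the least regret achievable with a uniformly random order, divided by $\mathrm{opt}(X)$.

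Write $v(x\mid S)$ for the variance of $f(x)$ given the labels of $S$. The basic curriculum is the following.

> **Algorithm 1 (Easiest-First).** Start at any point. In each later round, with $S$ the set of labeled points, pick an unlabeled $x$ that minimizes $v(x\mid S)$. Always predict the posterior mean.

Kontonis, Ma and Tzamos [KMT23] studied linear targets in $\mathbb R^d$. They proved that a version of this rule is an $O(\log d)$-approximation on i.i.d. uniform spherical data. For arbitrary pools they ruled out a $d^{1/\mathrm{poly}(\log\log d)}$-approximation under the Exponential Time Hypothesis (ETH). Their positive result needs a particular distribution, on which the gain is bounded unless $n$ is exponential in $d$. Their negative result needs high dimension. This leaves the following question.

*For which targets can a near-optimal order be found efficiently on every pool?*

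### 1.1 Our Results

We first answer the question for the Matérn kernels
$$K_\nu(x,y)=\frac1{4^\nu\Gamma(\nu)}\int_0^\infty e^{-t\|x-y\|^2}\,t^{-1-\nu}e^{-1/(4t)}\,dt ,\qquad \nu>0. \tag{1}$$
The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-y\|}$. The process is mean-square differentiable exactly when $\nu>1$.

**Theorem 1.2 (The Smoothness Threshold).** *Let $K=K_\nu$. On every pool $X\subseteq\mathbb R^d$, the ratio of the regret of Algorithm 1 to $\mathrm{opt}(X)$ is:*

1. *$O_{\nu,d}(1)$ if $\nu<1$, and also $O_\nu(\log^\nu n)$ with a constant independent of $d$;*
2. *$O_d(\log n)$ if $\nu=1$;*
3. *$O_{\nu,d}(n^{1-1/\nu})$ if $\nu>1$.*

*If $\nu>1$ and $d\ge2$, then unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an order whose expected regret is within a factor $n^{c(1-1/\nu)}$ of $\mathrm{opt}(X)$ on all pools. Here $c>0$ is an absolute constant.*

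The hardness is not special to Matérn kernels.

**Theorem 1.3 (Hardness in the Plane).** *Let $K$ be a stationary kernel on $\mathbb R^2$ with spectral density $\widehat K$. Assume that $\widehat K$ is bounded below by a positive constant near the origin, and that $\int\|\omega\|^{2+2\theta}\widehat K(\omega)\,d\omega<\infty$ for some $\theta\in(0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an order whose expected regret is at most $n^{c\theta}\,\mathrm{opt}(X)$ on all pools, where $c>0$ is an absolute constant.*

The Gaussian kernel satisfies the assumptions with $\theta=1$.

Within the tractable range there is a second threshold, at which ordering begins to pay.

**Theorem 1.4 (The Gain for Rough Kernels).** *Fix $d$ and $\nu<1$, and let $K=K_\nu$. The maximum of $\mathcal G(X)$ over pools of $n$ points in $\mathbb R^d$ is $\Theta(1)$ for $\nu<1/2$, $\Theta(\log n)$ for $\nu=1/2$, and $\Theta(n^{1-1/(2\nu)})$ for $1/2<\nu<1$.*

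Thus for $1/2<\nu<1$ the gain can be polynomial in $n$, and easiest-first always collects a constant fraction of it.

The hard instances rely on extrapolation. When the optimal predictor never uses a negative weight, we obtain an absolute constant with no geometric assumption.

**Theorem 1.5 (Positive Dependence).**

1. *Suppose the kernel matrix of $X$ is invertible and its inverse has no positive off-diagonal entry. Then Algorithm 1 has regret at most $2\,\mathrm{opt}(X)$.*
2. *Let $f$ be the Gaussian free field on a connected weighted graph, with the first label given for free. Let $W$ be the weight of a minimum spanning tree of the effective-resistance metric. Then every learner has regret at least $W/2$, and Algorithm 1 has regret at most $W$.*

Finally, the threshold persists without a prior. For $0<\beta\le1$, let $\mathcal F_\beta$ consist of the functions on a metric space with $|f|\le1$ and $|f(x)-f(y)|\le\mathrm{dist}(x,y)^\beta$. For $1<\beta\le2$, let it consist of the functions on $\mathbb R^2$ with $|f|,\|\nabla f\|\le1$ and $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{\beta-1}$. The *minimax regret* on a pool is the least worst-case expected loss over $\mathcal F_\beta$ of a randomized self-directed learner.

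**Theorem 1.6 (Worst-Case Targets).** *For $\beta\le1$, nearest-neighbor prediction in the order of Prim's algorithm is within a factor $256$ of the minimax regret on every pool in every metric space. For $1<\beta\le2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time learner is within a factor $n^{c(\beta-1)}$ of the minimax regret on all pools in the plane, where $c>0$ is an absolute constant.*

### 1.2 Related Work

Most work on self-directed learning concerns classification [GS94, BKM97, DKTZ23, DH24]. The closest work is [KMT23], whose Sequential Spanning Problem (SSP) is the optimization problem we study, applied to kernel features. ETH has recently been refuted (see [MIT26] for an account), and we do not use it.

The fixed-dimension variance bound in Lemma 4.1 is the classical property of local nondeterminism [Pit78, Sch95]. Related eigenvalue bounds for separated point sets go back to Ball [Bal92]. Our dimension-free bound allows the labeled points to be arbitrarily clustered. The upper bound in Theorem 1.4 follows the analysis of greedy online Steiner trees [IW91].

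The hypothesis of Theorem 1.5(1) is total positivity of order two. Its connection with spanning trees was developed for likelihood estimation by Lauritzen, Uhler and Zwiernik [LUZ19]. Spanning trees and effective resistances also appear in worst-order prediction on graphs [CGVZ13].

Our hardness proof passes through a closure problem related to monotone satisfiability [DS04] and target set selection [Che09]. Those papers give almost-polynomial gaps, and [CNW16] gives polynomial gaps under a planted-subgraph conjecture. We prove the gap we need directly from Clique. The proof uses the grid-tiling encoding of Marx [Mar07] and a random structure at its existence threshold, an idea found in Lin's threshold graphs [Lin18].

## 2 Notation and Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. For a finitely supported signed measure $\ell$, put $\ell(g)=\sum_y\ell_yg(y)$ and $\|\ell\|_K^2=\sum_{y,y'}\ell_y\ell_{y'}K(y,y')$. Then
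$$v(x\mid S)=\min\{\|\ell\|_K^2:\ \ell\text{ is supported on }S\cup\{x\},\ \ell_x=1\}.$$

For a stationary kernel, $K(x,y)=\int e^{i\omega\cdot(x-y)}\widehat K(\omega)\,d\omega$, so $\|\ell\|_K^2=\int|\sum_y\ell_ye^{i\omega\cdot y}|^2\widehat K(\omega)\,d\omega$. If $g(y)=\int G(\omega)e^{i\omega\cdot y}d\omega$ vanishes on $S$, Cauchy–Schwarz gives
$$v(x\mid S)\ \ge\ |g(x)|^2\Big/\int |G|^2/\widehat K. \tag{2}$$
For the Matérn kernel on $\mathbb R^d$, $\widehat K(\omega)$ is proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$.

The *cost* of an order $\sigma=(x^{(1)},\dots,x^{(n)})$ is
$$C(\sigma)=\sum_i v(x^{(i)}\mid x^{(1)},\dots,x^{(i-1)}).$$
Given any history, $f$ is Gaussian with a covariance that depends only on the set of labeled points. A learner that produces the random order $\sigma$ therefore has regret at least $\mathbf E\,C(\sigma)$, with equality if it predicts posterior means. Hence $\mathrm{opt}(X)=\min_\sigma C(\sigma)$. This is the Gaussian form of the equivalence with SSP in [KMT23].

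If $K$ can be evaluated to any precision in polynomial time, an efficient learner can be run on simulated labels. For such kernels, hardness of finding orders is also hardness of learning.

Let $\mathrm{MST}(w)$ be the minimum weight of a spanning tree on $X$ under symmetric weights $w\ge0$. Put $\rho(x,y)=\min\{1,\mathrm{dist}(x,y)\}$ and $\mathrm{MST}_a=\mathrm{MST}(\rho^a)$. A single tree attains $\mathrm{MST}_a$ for all $a>0$.

**Lemma 2.1.** *For every order and all weights $w$,*
$$\sum_{i=1}^{n-1}\min_{j\le i<l}w(x^{(j)},x^{(l)})\ \le\ \mathrm{MST}(w)\ \le\ \sum_{i=2}^n\min_{j<i}w(x^{(j)},x^{(i)}).$$
*Consequently, Algorithm 1 has regret at most $1+\mathrm{MST}(1-K^2)$.*

*Proof.* The right side is the weight of a spanning tree. For the left side, consider the $n-1$ cuts that separate a prefix of the order from the rest. Any $t$ of them split $X$ into $t+1$ parts, so at least $t$ edges of a minimum spanning tree cross one of them. By Hall's theorem, each cut can be assigned its own crossing tree edge.

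For the last claim, note that $v(x\mid S)\le1-K(x,y)^2$ for every $y\in S$. So each step of Algorithm 1 after the first costs at most the lightest edge across the current cut. ∎

Prim's order satisfies the same bound. For Matérn kernels it can be computed by comparing distances alone.

## 3 Hardness for Smooth Kernels

In this section we prove Theorem 1.3. The idea is that a densely sampled line can be learned almost for free. Near a crossing, one known line says little about the other lines. Two known lines determine the local affine approximation of $f$, and so unlock every line through that point. An arrangement of lines can therefore encode the following problem.

**Definition 3.1 (Triple System).** A triple system consists of a finite set of elements and a list of triples, whose entries may repeat. Whenever two of the three entries of a triple are active, the third becomes active. We write $\mathrm{gen}$ for the least number of initially active elements that activate all elements. The *size* is the number of elements plus the number of triples.

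**Lemma 3.2.** *There is a randomized polynomial-time map from a graph on $N$ vertices and an integer $3\le k\le N$ to a triple system, with the following properties. If the graph has a $k$-clique, then $\mathrm{gen}\le N^4$ with probability at least $0.4$. Otherwise $\mathrm{gen}\ge N^5$ with probability at least $0.99$.*

The proof is in Appendix A. The geometric part of the reduction loses only a constant factor.

**Proposition 3.3.** *Let $K$ be as in Theorem 1.3. From a triple system of size $m$ one can construct in polynomial time a pool $X\subseteq\mathbb Q^2$ of $O(m^{10/\theta})$ points with $\mathrm{opt}(X)=O(\mathrm{gen})$. From any order $\sigma$ of $X$ one can compute in polynomial time a generating set of size $O(C(\sigma))$. The constants depend only on $K$ and $\theta$.*

### 3.1 The Construction

After rescaling the plane by a constant, we may assume $\widehat K\ge c$ on the ball of radius $3$.

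Let $\lambda_i(x)=x_2-ix_1$ for $i\in\{0,\dots,4\}$. A *lattice line* of slope $i$ is a set $\{\lambda_i=b\}$ with $b\in24\mathbb Z$. Two nonparallel lattice lines cross at a point whose first coordinate is an even integer. We use three kinds of lattice lines.

- The *trunk* is the line $x_2=0$.
- Each element owns a *bus* of slope $4$.
- Each triple has a point in $(24\mathbb Z)^2$ and three *gate lines* through it, of slopes $1,2,3$. These are owned by the three entries of the triple.

We require that all these lines be distinct, and that three of them meet only when they are the gate lines of one triple. Choose the buses and the triples' points one at a time. Each choice must avoid $O(m^2)$ lines. So all intercepts can be taken to be at most $B/4$ in absolute value, for an integer $B=O(m^2)$. All crossings then have $|x_1|\le B/2$.

A crossing between a bus and a gate line with the same owner is *welded*. Every other crossing is *cut*. Let $\delta$ be the largest power of $1/2$ that is at most $\min\{1/8,m^{-1/\theta}\}$, and let $h=\delta^2/(mB)$. On each line, take the points with $x_1\in h\mathbb Z\cap[-B,B]$. Delete those with $|x_1-P_1|<\delta$ for some cut crossing $P$ on that line. Every remaining point off the trunk has a unique owner.

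The pool consists of $\delta^{-2}$ copies of this configuration, translated by consecutive multiples of $(48B,0)$. The copies share the trunk, which we also sample with spacing $h$ between them. The number of points is $O(\delta^{-2}mB/h)=O(m^{10/\theta})$.

### 3.2 From Generating Sets to Orders

Suppose $\ell$ has bounded total variation and is supported on a set of diameter $O(r)$.

- If $\ell$ annihilates constants, its Fourier transform is $O(r\|\omega\|)$, so $\|\ell\|_K^2=O(r^2)$.
- If $\ell$ annihilates affine functions, its Fourier transform is $O(\min\{1,r^2\|\omega\|^2\})=O((r\|\omega\|)^{1+\theta})$, so $\|\ell\|_K^2=O(r^{2+2\theta})$.

Write $u,u',u''$ for directions of lines, normalized to have first coordinate $\pm1$. We use four moves.

1. Step to an adjacent point of the same line. This costs $O(h^2)$.
2. Jump over a cut crossing $P$, predicting $f(P+\delta u)$ by $3f(P-\delta u)-2f(P-2\delta u)$. This costs $O(\delta^{2+2\theta})$.
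3. If two gate lines through $P$ are labeled, enter the third. The point $P+\delta u''$ is an affine combination of $P+\delta u$, $P+2\delta u$ and $P+\delta u'$ with bounded coefficients. This costs $O(\delta^{2+2\theta})$.
4. Jump from the trunk to a bus at their crossing. This costs $O(\delta^2)$.

Once one point of an element is labeled, moves 1 and 2 label all its points in that copy, because each of its gate lines is welded to its bus.

Label the trunk first. In each copy, enter the elements of a minimum generating set by move 4, and the remaining elements by move 3. The cost per copy is
$$O\big(mBh+m^2\delta^{2+2\theta}+\delta^2\,\mathrm{gen}\big)=O(\delta^2\,\mathrm{gen}).$$
The first point costs $1$, so $\mathrm{opt}(X)=O(\mathrm{gen})$.

### 3.3 From Orders to Generating Sets

Fix an order. An element of a copy is *touched* once one of its points has been labeled. Call it a *seed* if, when it is first touched, no triple activates it from previously touched elements of that copy. The seeds of each copy form a generating set.

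**Claim 3.4.** *The first point of a seed has conditional variance at least $c\delta^2$.*

*Proof.* Let $x$ be this point, on a line $L$ of slope $j$. Call a line *known* if it is the trunk or its owner has already been touched in its copy. Every labeled point lies on a known line.

For each slope $i$, let $L_i=\{\lambda_i=b_i\}$ be a lattice line minimizing $|o_i|$, where $o_i=\lambda_i(x)-b_i$. Then $|o_i|\le12$ and $L_j=L$. Apart from the trunk, no $L_i$ belongs to another copy. Indeed, in the coordinates of the present copy $|b_i|\le6B$, while the other copies have intercepts of absolute value at least $47B$.

Call $L_i$ *close* if $i\ne j$ and $|o_i|<1$. A close line meets $L$ at a point $P$ with $|P_1-x_1|=|o_i|/|i-j|<1$. Since $P_1$ is an even integer, all close lines meet $L$ at the same point.

At most one close line is known. Otherwise two known lines and $L$ would be the gate lines of a triple, and the owner of $x$ would not be a seed. If a close line is known, its crossing with $L$ is cut, so $|o_i|\ge\delta$.

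Define
$$g_i(t)=\begin{cases}\sin(\pi t/24)&\text{if }L_i\text{ is known},\\[2pt] \dfrac{\sin(\pi t/24)}{\pi t/24}&\text{otherwise},\end{cases}\qquad g(y)=\psi(y-x)\prod_{i=0}^4g_i(\lambda_i(y)-b_i).$$
Here $\psi$ is a fixed function with $\psi(0)=1$ whose Fourier transform is bounded and supported in the unit ball.

The function $g$ vanishes on every known line. At $x$, factors of the second kind are at least $2/\pi$, and factors of the first kind are at least $|o_i|/12$ in absolute value. Hence $|g(x)|\ge c\delta$.

The product over $i$ is the Fourier transform of a measure of total variation at most $1$, supported in the ball of radius $2$. So the Fourier transform of $g$ is bounded by a constant and supported in the ball of radius $3$. The claim follows from (2). ∎

There are $\delta^{-2}$ copies, so some copy has $O(C(\sigma))$ seeds. This proves Proposition 3.3.

*Proof of Theorem 1.3.* Compose Lemma 3.2 with Proposition 3.3. The pool has $n=N^{O(1/\theta)}$ points, so $n^{c\theta}=O(\sqrt N)$ for a small enough absolute constant $c$. Run the assumed algorithm, extract a generating set, and accept if it has fewer than $N^5$ elements.

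If there is a $k$-clique, Markov's inequality gives a generating set of size $O(N^{4.5})$ with probability at least $0.2$. If there is none, we accept with probability at most $0.01$. Repetition puts Clique in BPP. ∎

## 4 Easiest-First for Rough Kernels

In this section we prove Theorem 1.2. The key property is that the labels of a Matérn process cannot be predicted much better than the scale set by the nearest labeled point.

**Lemma 4.1.** *Let $K=K_\nu$, let $|S|<n$, and suppose $\rho(x,y)\ge r>0$ for all $y\in S$, where $r\le1$. Then $v(x\mid S)\ge c_{\nu,d}\,r^{2\nu}$. If $\nu<1$, then also $v(x\mid S)\ge c_\nu\,r^{2\nu}/\log^\nu n$.*

*Proof of the first bound.* Apply (2) to $g(y)=\chi((y-x)/r)$, where $\chi$ is smooth, supported in the open unit ball, and has $\chi(0)=1$. A change of variables gives $\int|G|^2/\widehat K\le Cr^{-2\nu}$. ∎

The dimension-free bound is proved in Appendix B.1.

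*Proof of Theorem 1.2.* Lemmas 2.1 and 4.1 give
$$\mathrm{opt}(X)\ge1+c_{\nu,d}\,\mathrm{MST}_{2\nu},\qquad\text{and for }\nu<1,\quad \mathrm{opt}(X)\ge1+\frac{c_\nu\,\mathrm{MST}_{2\nu}}{\log^\nu n}. \tag{3}$$
Substituting $1-e^{-t\|x-y\|^2}\le\min\{1,t\|x-y\|^2\}$ in (1) gives
$$1-K_\nu^2\ \le\ C_\nu\cdot\begin{cases}\rho^{2\nu}&\nu<1,\\ \rho^2\log(e/\rho)&\nu=1,\\ \rho^2&\nu>1.\end{cases}\tag{4}$$

We now apply Lemma 2.1.

- For $\nu<1$, Algorithm 1 has regret at most $1+C_\nu\mathrm{MST}_{2\nu}$.
- For $\nu=1$, use $\rho^2\log(e/\rho)\le\rho^2\log(en)+1/n$.
- For $\nu>1$, Hölder's inequality gives $\mathrm{MST}_2\le n^{1-1/\nu}\mathrm{MST}_{2\nu}^{1/\nu}\le n^{1-1/\nu}(1+\mathrm{MST}_{2\nu})$.

Comparing with (3) proves the three upper bounds.

For the hardness, restrict $K_\nu$ to a plane and take $\theta=1-1/\nu$. The moment condition of Theorem 1.3 holds because $1+\theta<\nu$ when $\nu>1$. ∎

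Theorem 1.4 is proved in Appendix B.2.

## 5 Easiest-First under Positive Dependence

In this section we prove Theorem 1.5. We identify $K$ with the kernel matrix of the pool and write $K\circ K$ for its entrywise square. We start with a lower bound that holds for every invertible kernel matrix and does not depend on the order.

**Lemma 5.1.** *If $K$ is positive definite with unit diagonal, then every order satisfies*
$$C(\sigma)\ge2n-\mathrm{tr}\big(K^{-1}(K\circ K)\big).$$

*Proof.* Let $\ell_i$ be the optimal measure in round $i$, and put $v_i=\ell_i^\top K\ell_i$. The prediction errors of different rounds are uncorrelated, so $K^{-1}=\sum_i\ell_i\ell_i^\top/v_i$.

Write $K$ as the Gram matrix of unit vectors $\phi_1,\dots,\phi_n$, listed in the given order, and let $V=\mathrm{span}(\phi_1,\dots,\phi_{i-1})$. The projection of $\phi_i$ onto $V$ has squared length $1-v_i$. Since $K\circ K$ is the Gram matrix of the vectors $\phi_j\otimes\phi_j$,
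$$\ell_i^\top(K\circ K)\ell_i\ \ge\ \mathrm{dist}(\phi_i\otimes\phi_i,\,V\otimes V)^2=1-(1-v_i)^2=v_i(2-v_i).$$
Divide by $v_i$ and sum over $i$. ∎

Now suppose $\Theta=K^{-1}$ has no positive off-diagonal entry. We use the standard fact that a positive definite matrix with this sign pattern has an entrywise nonnegative inverse. For a pair $e=\{x,y\}$, define
$$u_e=-2\Theta_{xy}(1-K_{xy})\ge0 .$$
The next bound is a form of Foster's theorem on effective resistances.

**Lemma 5.2.** *For every nonempty $A\subseteq X$, we have $\sum_{e\subseteq A}u_e\le|A|-1$.*

*Proof.* Let $A'=X\setminus A$ and
$$\Theta^A=(K_{AA})^{-1}=\Theta_{AA}-\Theta_{AA'}(\Theta_{A'A'})^{-1}\Theta_{A'A}.$$
The subtracted matrix is entrywise nonnegative, so $\Theta^A\le\Theta_{AA}$ entrywise. Therefore
$$\sum_{e\subseteq A}u_e\le\sum_{x,y\in A}\Theta^A_{xy}(K_{xy}-1)=|A|-\mathbf 1^\top\Theta^A\mathbf 1 .$$
For any $x\in A$, Cauchy–Schwarz gives $1\le(\mathbf 1^\top\Theta^A\mathbf 1)\,K_{xx}=\mathbf 1^\top\Theta^A\mathbf 1$. ∎

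*Proof of Theorem 1.5.* Since $\mathrm{tr}(\Theta K)=n$, Lemma 5.1 reads $C(\sigma)\ge n-\sum_eu_eK_e$.

Let $\kappa(s)$ be the number of components of the graph with edge set $\{e:K_e>s\}$. Applying Lemma 5.2 to each component gives $\sum_{e:K_e>s}u_e\le n-\kappa(s)$. Integrating over $s\in(0,1)$,
$$C(\sigma)\ \ge\ \int_0^1\kappa(s)\,ds\ =\ 1+\mathrm{MST}(1-K). \tag{5}$$
The equality holds because $\kappa(s)-1$ counts the edges of a minimum spanning tree with $K_e\le s$. Since $1-K_e^2\le2(1-K_e)$, part 1 follows from Lemma 2.1.

For part 2, let $R$ denote effective resistance. For the free field, $v(x\mid S)=R(x,S)$ for nonempty $S$. As $R(x,S)\le R(x,y)$ for $y\in S$, Lemma 2.1 gives the upper bound $W$.

For the lower bound, pin the field at a vertex and add an independent constant of variance $M$. The precision matrix becomes the Laplacian with $1/M$ added to one diagonal entry. After each coordinate is normalized to unit variance, part 1's hypothesis holds. As $M\to\infty$,
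$$M(1-K_{xy})\to R(x,y)/2,\qquad M\,v(x\mid S)\to R(x,S)\quad\text{for }S\neq\emptyset.$$
Subtract the first round's cost of $1$ from (5), multiply by $M$, and take the limit. ∎

## 6 Worst-Case Targets

In this section we prove Theorem 1.6 for $\beta\le1$. The case $\beta>1$ is in Appendix C.

*Proof.* Every $f\in\mathcal F_\beta$ satisfies $|f(x)-f(y)|\le2\rho(x,y)^\beta$. Predict $0$ on the first point, and then follow Prim's order with nearest-neighbor predictions. The loss is at most $1+4\,\mathrm{MST}_{2\beta}$.

For the lower bound, let $r_j=2^{-j}$ for $j\ge0$. Let $\mathcal P_j$ be the set of components of the graph that joins $x,y\in X$ when $\rho(x,y)^\beta<r_j$. Give each component at each level an independent uniform sign. Let $\varepsilon_j(x)$ be the sign of the level-$j$ component of $x$, and put
$$f(x)=\tfrac14\sum_{j\ge0}r_j\,\varepsilon_j(x).$$
Then $|f|\le1/2$ and
$$|f(x)-f(y)|\le\tfrac12\sum_{j:\,r_j\le\rho(x,y)^\beta}r_j\le\rho(x,y)^\beta .$$
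So $f$ extends to a member of $\mathcal F_\beta$.

When a learner first visits a component, its sign is independent of the history and of all other signs. Hence the expected loss is at least $\frac1{16}\sum_jr_j^2|\mathcal P_j|$. Now $|\mathcal P_j|-1$ is the number of minimum spanning tree edges with $\rho^\beta\ge r_j$. The expected loss is therefore at least $(1+\mathrm{MST}_{2\beta})/64$. ∎

## 7 Conclusion

For the priors and classes studied here, a near-optimal curriculum follows a minimum spanning tree when targets are rough. When targets are differentiable, finding one is NP-hard under randomized reductions, already in the plane.

All our results assume noiseless labels. We do not determine the exact approximation exponent for $\nu>1$, or the complexity of smooth kernels on the line. We also leave open whether the logarithmic factors at $\nu=1$ and in high dimension are necessary.

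## A Missing Proofs from Section 3

We prove Lemma 3.2. Set
$$J=k^2,\qquad T=26N^7,\qquad M=4T,\qquad Q=M^{480},\qquad \gamma=\frac1{26k^2}.$$

### A.1 Random Tiles

Consider the cells $(i,j)$ of the $J\times J$ torus. A pair of vertices $(u,u')$ is *admissible* at $(i,j)$ if $u=u'$ when $i\equiv j\pmod k$, and $uu'$ is an edge of the graph otherwise.

A *tile* consists of a cell, an admissible pair $(u,u')$, and a *name* in $[Q]$ for each of its four sides. The north and south sides have label $u$. The east and west sides have label $u'$. The *wire* of a side is the triple consisting of its torus edge, its label and its name.

Tiles in adjacent cells *match* if their facing sides have the same wire. A *block* is a $2\times2$ square of tiles in which all four adjacent pairs match. A tile is *supported* in a set $S$ if it lies in a block within $S$ at each of its four corners.

Form $U$ by keeping each tile independently with probability $Q^{-2}$.

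**Lemma A.1.** *If the graph has a $k$-clique, then with probability at least $0.4$ some $S\subseteq U$ of size $J^2$ supports all of its tiles.*

*Proof.* Let $(u_i)_{i\in\mathbb Z_k}$ be the clique, and use the pair $(u_{i\bmod k},u_{j\bmod k})$ at cell $(i,j)$. Let $Z$ count the assignments of names to the $2J^2$ torus edges for which all $J^2$ resulting tiles are kept. Then $\mathbf EZ=1$.

For a set $A$ of cells, let $\partial A$ be the set of torus edges that separate $A$ from its complement. The cells of $A$ touch $2|A|+|\partial A|/2$ edges. So two independent uniform assignments give the same tiles on $A$ with probability $Q^{-2|A|-|\partial A|/2}$. If they give the same tiles exactly on $A$, the probability that both are kept is $Q^{-4J^2+2|A|}$. Since $\partial A$ determines $A$ up to complementation,
$$\mathbf EZ^2\le\sum_AQ^{-|\partial A|/2}\le2(1+Q^{-1/2})^{2J^2}\le2.5 .$$
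Hence $\Pr(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge0.4$. ∎

**Lemma A.2.** *If the graph has no $k$-clique, then with probability at least $0.99$ every $S\subseteq U$ with $|S|\le T$ has at least $\gamma|S|$ unsupported tiles.*

*Proof.* Let $S$ be any set of $s$ tiles, where $1\le s\le T$. Suppose it has $w$ distinct wires and $D<\gamma s$ unsupported tiles.

A wire is *plain* if exactly two tiles of $S$ carry it, one on each side. A tile is *regular* if it is supported and its four wires are plain. Let $b$ be the number of irregular tiles. Write $z^\to$ and $z^\uparrow$ for the east and north matches of $z$ across plain wires. Both are injective partial maps.

**Step 1: $b\ge s/k^2$.** If $z$, $z^\to$ and $z^\uparrow$ are regular, the north-east block of $z$ shows that $(z^\to)^\uparrow=(z^\uparrow)^\to$. From a tile $z$, walk $i$ steps east and then $j$ steps north, for $0\le i,j<k$.

If all tiles reached were regular, they would form a matching $k\times k$ patch. Its first labels would be constant on columns and its second labels constant on rows. Admissibility would then give a $k$-clique. So some walk ends at an irregular tile. That tile and the pair $(i,j)$ determine $z$, so $s\le k^2b$.

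**Step 2: $w-2s\le-b/12$.** Let the degree of a wire be the number of tiles of $S$ that carry it. The degrees sum to $4s$, so
$$w-2s=\sum_{\text{wires}}(1-\deg/2).$$
There are at most $4D$ wires of degree one. A wire of degree at least three contributes at most $-\deg/6$, and every supported irregular tile carries such a wire. Thus $w-2s\le2D-(b-D)/6$. By Step 1, $D<\gamma s\le b/26$, which gives the bound.

**Step 3: counting patterns.** The *pattern* of $S$ records the cells and labels of its tiles, and which sides share a wire. It omits the names. We show that at most $M^{37b}$ patterns arise for a given $b$.

Choose a row and a column that each contain at most $s/J\le b$ tiles, and give them coordinate $0$. Call $z$ a *successor* of $g$ if both tiles are regular, $z$ is off this row and column, and $g,z$ are the south-west and north-east tiles of a block. Plainness implies that a tile has at most one successor and at most one predecessor. Call a tile an *anchor* if it has no predecessor.

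There are at most $5b$ anchors. At most $3b$ of them are irregular or lie on the chosen row or column. Any other anchor $z$ has a south-west block whose opposite tile $g$ is irregular. Let $p$ be the south match of $z$. Either $p$ is irregular and $z=p^\uparrow$, or $p$ is regular and $z=(g^\to)^\uparrow$. This accounts for at most $2b$ further anchors.

The tiles split into diagonal chains, each starting at an anchor. For each anchor, record its cell, its pair of labels and the length of its chain. This identifies every tile of $S$ and its cell. Fix a cyclic order on the sides that share each wire, and record the next side for each of the anchor's four sides. Each anchor has at most $M^7$ possible records.

These records determine the pattern.

- A non-plain wire lies only on anchors, so it is recorded.
- A plain wire is the west or south wire of exactly one tile $z$. If $z$ is an anchor, the wire is recorded.
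- Otherwise $z$ has a predecessor $g$. Its west match is $g^\uparrow$ and its south match is $g^\to$. These two tiles, and their labels, are known by induction on the coordinate sum $i+j$. The labels of $z$ are copied from them.

Including the choice of row and column, there are at most $M^{37b}$ patterns.

**Step 4: the union bound.** A pattern has at most $Q^w$ assignments of names. Each resulting set of $s$ tiles lies in $U$ with probability $Q^{-2s}$. By Steps 2 and 3, the failure probability is at most
$$\sum_{b\ge1}M^{37b}Q^{-b/12}=\sum_{b\ge1}M^{-3b}<0.01 .\qquad∎$$

### A.2 From Tiles to Triples

*Proof of Lemma 3.2.* We first build a system of one-way rules. Its elements are the pairs $(z,t)\in U\times[T]$ and flags $F_1,\dots,F_T$. There are three kinds of rules.

1. For $t<T$ and every choice of four blocks in $U$ that support $z$, the pairs $(z',t)$ with $z'$ in these blocks together activate $(z,t+1)$.
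2. Each pair $(z,t)$ activates $F_t$.
3. All the flags together activate every element.

The system has size $N^{O(1)}$. In the event of Lemma A.1, the set $S\times\{1\}$ activates everything, and it has $k^4\le N^4$ elements.

In the event of Lemma A.2, start with $a<\gamma T$ active elements, of which $a_1$ are pairs. Apply rules 1 and 2, one activation at a time. Consider a stage with $P\le T$ active pairs, and let $S_t=\{z:(z,t)\text{ is active}\}$. If $(z,t+1)$ is active but was not initially active, then $z$ is supported in $S_t$. Hence $P\le a_1+(1-\gamma)P$, that is, $P\le a_1/\gamma<T$.

So $P$ never reaches $T$. At most $a_1/\gamma+(a-a_1)<T$ flags become active, and rule 3 never applies. A generating set therefore needs at least $\gamma T\ge N^5$ elements.

It remains to replace rules by triples. The triple $(x,x,y)$ implements the one-way rule $x\to y$. Write each larger rule as a chain of binary gates, using new intermediate elements. Implement a gate $x\wedge y\to z$ by
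$$(x,x,x'),\quad(y,y,y'),\quad(x',y',z'),\quad(z',z',z),$$
where $x',y',z'$ are new. A generating set for the rules also generates the triple system.

Conversely, take a generating set for the triple system. Replace each new element in it by the output of the rule it belongs to. Let $A$ be the closure of the resulting set under the rules. Add to $A$ all new elements of rules whose output is in $A$. For every other rule, add the new elements obtained by evaluating its gates forward from $A$.

The enlarged set contains the original generating set and is closed under all triples, so it is everything. Hence $A$ contains all elements of the rule system. The two systems thus have the same minimum generating size. ∎

## B Missing Proofs from Section 4

### B.1 The Dimension-Free Bound in Lemma 4.1

Here all constants depend only on $\nu<1$. Translate $x$ to the origin and rescale by $1/r$, so that $\|y\|\ge1$ for $y\in S$. Let $Y=S\cup\{0\}$ and let $\ell$ be the optimal measure, so $\ell_0=1$. Define
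$$E_t=\sum_{y,y'}\ell_y\ell_{y'}e^{-t\|y-y'\|^2}\ge0,\qquad p=\int_{1/2}^\infty E_t\,t^{-1-\nu}dt .$$
A change of variables in (1) gives $v(x\mid S)\ge c\,r^{2\nu}p$. We must show $p\ge c/\log^\nu n$.

For a complex function $h$ on a finite set, let $\|h\|$ be the larger of its supremum norm and its Lipschitz constant.

**Claim B.1.** *Every $h:Y\to\mathbb C$ satisfies $|\ell(h)|\le Cn^5\sqrt p\,\|h\|$.*

*Proof.* Let $\xi$ be a standard Gaussian vector. Put $z_y=\xi\cdot y$ and $\hat\ell(s)=\sum_y\ell_ye^{isz_y}$. Then $E_t=\mathbf E|\hat\ell(\sqrt{2t})|^2$, and therefore
$$\mathbf E\int_{|s|\ge1}|\hat\ell(s)|^2|s|^{-1-2\nu}ds\le p .$$
By a union bound, with probability at least $0.6$ all pairs satisfy $|z_y-z_{y'}|\ge\|y-y'\|/n^2$. By Markov's inequality, we can fix a $\xi$ for which this holds and the integral is at most $2p$.

Regard $\ell$ as a measure on the real points $z_y$. Let $B$ be the maximum of $|\ell(h)|$ over functions on these points with $\|h\|\le1$. Projection multiplies Lipschitz constants by at most $n^2$, so it suffices to show $B\le Cn^3\sqrt p$.

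Take an $h$ attaining $B$, and let $M=32n$. Extend $h(z)e^{-iMz}$ to a piecewise linear function $H$ on $\mathbb R$ as follows. Interpolate across gaps of length at most $2$. Elsewhere, go linearly to zero within distance $1$ of the points.

Then $|H|\le1$ and its support has measure at most $2n$. It has at most $3n$ breakpoints, and its slopes are at most $2M$ in modulus. Hence
$$H(z)=\int\hat H(s)e^{isz}ds,\qquad|\hat H(s)|\le\min\{n,\,2nM/s^2\}.$$
On the points, $h(z)=\int\hat H(s-M)e^{isz}ds$. The part of this integral over $|s|<1$ is a function of norm at most $16n/M=1/2$. Applying Cauchy–Schwarz to the remaining part,
$$B\le\frac B2+\sqrt{2p}\,\Big(\int|\hat H(s-M)|^2|s|^{1+2\nu}ds\Big)^{1/2}.$$
The last integral converges because $\nu<1$. Splitting it at $|s|=2M$ bounds it by $Cn^6$. ∎

By the definition of $p$, some $\tau\in[6\log n,12\log n]$ has $E_\tau\le Cp\log^\nu n$. Let $g(y)=e^{-\tau\|y\|^2}$. This function has norm one in the reproducing kernel Hilbert space of $e^{-\tau\|y-y'\|^2}$, so $|\ell(g)|\le\sqrt{E_\tau}$.

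Let $h=g$ on $S$ and $h(0)=0$. Since $\|y\|\ge1$ on $S$, we have $\|h\|\le2\tau e^{-\tau}\le Cn^{-5}$. By Claim B.1,
$$1=\ell(g)-\ell(h)\le C\sqrt{p\log^\nu n}+C\sqrt p .$$
Therefore $p\ge c/\log^\nu n$. ∎

### B.2 Proof of Theorem 1.4

Fix any order, and let $r_i=\min_{j<i}\rho(x^{(i)},x^{(j)})$. By (4), the order costs at most $1+C\sum_{i\ge2}r_i^{2\nu}$.

Let $N(s)$ count the indices $i\ge2$ with $r_i>s$. The corresponding points and $x^{(1)}$ are pairwise more than $s$ apart. A tour that traverses each edge of the minimum spanning tree twice visits all of them. Measuring the tour in the metric $\min\{s,\rho\}$ gives $N(s)\le2\sum_e\min\{1,\rho_e/s\}$, where $e$ ranges over tree edges. Hence
$$\sum_{i\ge2}r_i^{2\nu}=\int_0^12\nu s^{2\nu-1}N(s)\,ds\le C\sum_e\begin{cases}\rho_e^{2\nu}&\nu<1/2,\\ \rho_e\log(e/\rho_e)&\nu=1/2,\\ \rho_e&\nu>1/2.\end{cases}$$
For $\nu=1/2$, use $\rho\log(e/\rho)\le(\rho+1/n)\log(en)$. For $\nu>1/2$, use $\mathrm{MST}_1\le n^{1-1/(2\nu)}(1+\mathrm{MST}_{2\nu})$. Comparing with (3) proves the upper bounds, even for the worst order.

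The lower bound for $\nu<1/2$ is trivial. For $\nu\ge1/2$, put $L=n^{1-1/(2\nu)}$ and take $n$ collinear points with spacing $L/n$. Then $\mathrm{MST}_{2\nu}\le1$, so $\mathrm{opt}(X)=O(1)$.

In a random order, with probability at least $1/2$ no earlier point lies within distance $L/(8i)$ of the $i$-th point. By Lemma 4.1, the expected cost is at least $c\sum_{i\le n}\min\{1,L/i\}^{2\nu}$. This is $\Omega(\log n)$ for $\nu=1/2$, and $\Omega(L)$ for $\nu>1/2$. ∎

## C Missing Proofs from Section 6

We prove Theorem 1.6 for $1<\beta\le2$. Use the pool of Section 3.1 with $\theta=\beta-1$ and no rescaling.

For $f\in\mathcal F_\beta$, Taylor's theorem bounds the errors of the four predictors in Section 3.2 by $O(h)$, $O(\delta^\beta)$, $O(\delta^\beta)$ and $O(\delta)$. So the minimax regret is $O(\mathrm{gen})$.

Let $f_0$ be the Gaussian process with kernel $e^{-\|x-y\|^2/2}$. By Fernique's theorem, its $C^2$ norm on a unit square has sub-Gaussian tails. The pool lies in a box of side $\mathrm{poly}(n)$. Multiply $f_0$ by a smooth cutoff equal to $1$ on this box, and divide by $C\sqrt{\log n}$. A union bound over unit squares shows that the resulting function $f$ lies in $\mathcal F_\beta$ with probability at least $0.9$.

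Run any learner on $f$. Every run has at least $\delta^{-2}\,\mathrm{gen}$ rounds that first touch a seed. By Claim 3.4, the label in such a round is conditionally Gaussian with variance at least $c\delta^2/\log n$. So the loss in that round is at least $c'\delta^2/\log n$ with conditional probability at least $0.99$. Apply Markov's inequality to the number of exceptions among the first $\delta^{-2}\,\mathrm{gen}$ such rounds. With probability at least $0.98$, the total loss is at least $c''\,\mathrm{gen}/\log n$.

Now suppose a polynomial-time learner achieves ratio $n^{c\theta}=O(\sqrt N)$ on the pools obtained from Lemma 3.2. Simulate it on $f$, and accept if its total loss is below $c''N^5/\log n$.

If the graph has a $k$-clique, the loss is $O(N^{4.5})$ with probability at least $0.4\cdot0.9\cdot0.5=0.18$. If it has none, we accept with probability at most $0.03$. Repetition puts Clique in BPP. ∎
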